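# False alarms in non-linear periodograms: the wide-band law and the breakdown of the Rice coefficient for narrow von Mises peaks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the false alarm probability (FAP) of non-linear periodograms, with relative error tending to zero, when the frequency band and the threshold $z$ grow with the number $N$ of randomly spaced observations. For a fixed smooth signal model, the FAP is equivalent to $1-e^{-M}$, where $M$ is the leading term of the Rice approximation of Baluev (2013).

For the von Mises model $\exp(\nu\cos x)$ we treat every upper limit $1\le\nu_{\max}\le\infty$. The Rice coefficient is asymptotically correct when $\nu_{\max}=o(N^2)$. Beyond this range it is too large by a constant factor, even when evaluated exactly for the given timings. We find the correct coefficient. It is the Rice integral restricted to those signal templates that do not rely too heavily on individual observations. In particular, the periodogram with unrestricted $\nu$ has a Gumbel limit law.

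## 1 Introduction

A periodogram peak can be interpreted only if we know how often noise produces one as high. For the periodogram of Lomb (1976) and Scargle (1982), Baluev (2008) estimated this probability by the Rice method. Baluev (2013, hereafter B13) extended the method to signals with $n$ non-linear parameters $\omega$, including the frequency. The leading term of that result is

$$
\mathrm{FAP}(z)\lesssim A\,z^{(n-1)/2}e^{-z},\qquad A=\frac1{2\pi^{(n+1)/2}}\int\sqrt{\det G}\,d\omega, \tag{1}
$$

where $G$ is the covariance matrix of the gradient of the underlying Gaussian field. The sign $\lesssim$ stands for an approximate upper bound that becomes sharp at large $z$. For the von Mises model, B13 assumed uniform phase coverage to obtain $A\approx WX(\nu_{\max})$. Here $W$ is a normalized bandwidth and $X$ is expressed through Bessel functions. Baluev (2015) applied the method to Keplerian signals.

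Formula (1) rests on asymptotics for a *fixed* field as $z\to\infty$ (Azaïs & Delmas 2002). Taylor, Takemura & Adler (2005) and Azaïs & Wschebor (2008) give exponentially accurate approximations in the same limit. The latter paper and Azaïs & Pham (2014) also give upper bounds valid at every level.

In a period search, however, the threshold is close to $\ln A$, so it grows only when the search itself grows. The results above do not decide whether (1) is then sharp. Nor do they say what happens when $\nu_{\max}$ grows. B13 observed that $X$ diverges in this limit and that the assumption of uniform coverage deteriorates. For narrow transits, significance is usually calibrated by simulation or by fitting (Kovács, Zucker & Mazeh 2002; see also Süveges 2014).

Gumbel laws are known for the evenly sampled sinusoidal periodogram (Davis & Mikosch 1999). They are also known for multiscale scans (Siegmund & Venkatraman 1995; Kabluchko 2011; Sharpnack & Arias-Castro 2016), and Siegmund & Worsley (1995) applied the tube formula to a signal of unknown width. In such scans, a narrow window combines an observation only with its neighbours. A periodogram recombines the same observations at every frequency, and this produces a new effect.

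When a peak covers only a few observations, some templates can exceed the threshold only with the help of an outlier that a typical sample does not contain. When such an outlier does occur, it triggers many templates together. The Rice formula counts all of them separately. We determine which templates should be counted, and prove that the resulting formula is asymptotically exact.

The paper is arranged as follows. Section 2 defines the periodogram and states the results. Section 3 develops the Rice method with a uniform remainder, for arbitrary timings. Section 4 treats fixed models and broad von Mises peaks, and Section 5 treats narrow peaks. Section 6 covers an unknown noise level.

## 2 Definitions and main results

Observations $x_1,\dots,x_N$ are made at times $t_i\in[0,1]$. Under the null hypothesis they consist of a constant plus independent standard normal errors. The constant is fitted, so we may set it to zero.

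The signal is a non-negative multiple of $g(ft-\lambda,\nu)$. The profile $g(\cdot,\nu)$ has period one, mean zero and unit $L^2$ norm. Put $\omega=(f,\lambda,\nu)$, and let $\theta_i\in[-\frac12,\frac12)$ be $ft_i-\lambda$ modulo one. The *template* $\psi(\omega)\in\mathbb R^N$ is the vector $(g(\theta_i,\nu))_i$, centred and scaled to unit length. With

$$
\eta(\omega)=x\cdot\psi(\omega),\qquad G=(\partial_j\psi\cdot\partial_k\psi)_{jk},\qquad u=\sqrt{2z},
$$

we have $\mathrm{FAP}(z)=\Pr\{\sup\eta>u\}$. This probability is conditional on the timings.

**Sampling assumptions.** The $t_i$ are independent, with a fixed density $\rho$ of bounded variation and variance $\sigma_t^2$. Gaps are allowed. The density of $ft_i$ modulo one is then $1+O(1/f)$. Fix $f_0\ge1$ so that it lies in $[\frac12,2]$ for all $f\ge f_0$. We scan all phases and all $f\in[f_0,F]$, where, for arbitrary fixed $a,b>0$,

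$$
N^a\le F\le N^b,\qquad 1\le z\le bL,\qquad L=\ln N .
$$

Limits are taken as $N\to\infty$ along arbitrary sequences satisfying these conditions. For quantities that depend on the timings, limits are in probability. The symbol $\sim$ means that the ratio tends to one.

Let $G_0(\nu)$ be the Gram matrix of $t\,\partial_\theta g$, $-\partial_\theta g$ and $\partial_\nu g$ in $L^2(\rho(t)\,dt\,d\theta)$. The coefficient of B13 for uniform phase coverage is

$$
A_0=\frac{F}{2\pi^{(n+1)/2}}\int\sqrt{\det G_0(\nu)}\,d\nu .
$$

**Theorem 1.** *Let $g$ be a fixed smooth model, with $\nu$ in a compact box of dimension $n-2\ge0$. Suppose that $(\lambda,\nu)\mapsto g(\cdot-\lambda,\nu)$, with $\lambda$ taken modulo one, is an injective immersion into $L^2$. Then*

$$
\mathrm{FAP}(z)\sim1-\exp\big(-A_0z^{(n-1)/2}e^{-z}\big).
$$

Now let $g$ be the centred and normalized function $\exp(\nu\cos2\pi\theta)$, with $0<\nu\le\nu_{\max}$. It extends smoothly to $\nu=0$. Then $n=3$ and $A_0=WX(\nu_{\max})$, where $W=\sqrt{4\pi}\,\sigma_tF$. We have $X(\nu)\asymp\nu$, and $X(\nu)\sim\nu/(4\sqrt{2\pi})$ for large $\nu$ (B13, Section 6.2).

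To describe a peak that covers few observations, take a Poisson process $(s_i,\tau_i)$ on $\mathbb R\times[0,1]$ with intensity $m\,ds\,\rho(\tau)\,d\tau$. Give its points the weights

$$
p_i=e^{-s_i^2}\Big/\sum_je^{-s_j^2}.
$$

Let $J^2$ be the determinant of the covariance matrix of $(\tau s,s,s^2)$ under these weights. Define

$$
\kappa(m_0,\beta,\gamma)=\frac1{2\pi^2}\int_{m_0}^\infty
\mathbb E_m\Big[J\,\mathbf 1\Big\{\sum_i\min(\beta p_i,1)\ge\min(\beta,\gamma)\Big\}\Big]\frac{dm}{m^3}. \tag{2}
$$

Let $\kappa_{\rm R}(m_0)$ be the same integral without the indicator.

**Theorem 2.** *Consider the von Mises periodogram with $1\le\nu_{\max}\le\infty$. Let $A$ be the exact coefficient in (1).*

*(i) If $\nu_{\max}=o(N^2)$, then $A\sim WX(\nu_{\max})$ and*

$$
\mathrm{FAP}(z)\sim1-\exp\big(-WX(\nu_{\max})\,ze^{-z}\big).
$$

*(ii) Suppose that*

$$
\frac N{2\pi\sqrt{\nu_{\max}}}\to m_0<\infty,\qquad \frac zL\to\beta,\qquad\frac{\ln(FN^2)}L\to\gamma .
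$$

*Then $A\sim\kappa_{\rm R}(m_0)FN^2$, whereas*

$$
\mathrm{FAP}(z)\sim1-\exp\big(-\kappa(m_0,\beta,\gamma)\,FN^2ze^{-z}\big). \tag{3}
$$

*Moreover $0<\kappa\le\kappa_{\rm R}<\infty$, and $\kappa<\kappa_{\rm R}$ whenever $\beta\ge\gamma$.*

Every sequence of parameters has a subsequence covered by (i) or (ii). The inequality $\beta\ge\gamma$ holds in (ii) unless the FAP tends to one. Thus $\nu_{\max}=o(N^2)$ is exactly the range in which the Rice coefficient is asymptotically correct.

At a fixed significance level we have $\beta=\gamma$, and the condition in (2) reads $\max_ip_i\le1/\gamma$. By dominated convergence, $\kappa/\kappa_{\rm R}$ is then arbitrarily small when $\gamma$ is large. For $\nu_{\max}=\infty$, formula (3) gives the following law for the periodogram maximum $z_{\max}$:

$$
\Pr\Big\{z_{\max}\le\ln\big[\kappa(0,\gamma,\gamma)\,FN^2\ln(FN^2)\big]+y\Big\}\to e^{-e^{-y}} .
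$$

## 3 The Rice method with a uniform remainder

In this section the timings are arbitrary, and $\psi$ is any map into the unit sphere. We write $\varphi$ and $\Psi$ for the standard normal density and tail. Throughout the paper, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Gaussian estimates

We use the following consequence of Dudley's entropy bound and the Borell–TIS inequality (Adler & Taylor 2007, Theorems 1.3.3 and 2.1.1). Let $\phi$ be a $B$-Lipschitz map from a subset of $[0,1]^n$ into $\mathbb R^N$, with $\|\phi\|\le\sigma\le B$. Then, for $y\ge0$,

$$
\Pr\big\{\sup x\cdot\phi>C\sigma\sqrt{\ln(2B/\sigma)}+\sigma y\big\}\le e^{-y^2/2}. \tag{4}
$$

**Lemma 1.** *(a) For any set of unit vectors $\psi$, the tail $T(v)=\Pr\{\sup x\cdot\psi>v\}$ satisfies $T(v-s)\le e^{(v+1)s}T(v)$ for $v,s\ge0$.*

*(b) Let $u\ge1$. If $\psi$ is $(C/u)$-Lipschitz on a subset of $[0,1]^n$, then $T(u)\le C'\Psi(u)$. Hence, for a $B$-Lipschitz map with $B\ge1$, we have $T(u)\le C'(uB)^n\Psi(u)$.*

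*Proof.* Part (a) is known; see Chernozhukov, Chetverikov & Kato (2015). For finitely many distinct vectors $\psi_i$, the maximum has density

$$
\varphi(v)\sum_i\Pr\big\{(x-(x\cdot\psi_i)\psi_i)\cdot\psi_j\le v(1-\psi_i\cdot\psi_j)\ \text{for all }j\big\}.
$$

The sum is non-decreasing in $v$, so $T/\Psi$ is non-decreasing. This passes to arbitrary sets by monotone convergence. Finally, $\Psi(v-s)\le e^{(v+1)s}\Psi(v)$.

For (b) we may take $u$ large. Fix one template $\psi_0$, and put $\xi=x\cdot\psi_0$ and $Y=\sup(x-\xi\psi_0)\cdot\psi$. Then $Y$ is independent of $\xi$, and $\sup x\cdot\psi\le\max(\xi,0)+Y$. By (4), $uY$ has a uniformly sub-Gaussian tail. Thus

$$
T(u)\le\Pr\{Y>u\}+\Psi(u)\,\mathbb Ee^{(u+1)Y}\le C'\Psi(u).
$$

The last assertion follows by subdividing the cube. ∎

### 3.2 An upper bound without non-degeneracy assumptions

Let $\Omega$ be a finite union of *cells* $Q$, each identified with $[0,1]^n$. Let $B_Q\ge1$ bound the derivatives of $\psi$ of orders one to three on $Q$. Put

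$$
\mathrm{Vol}(\mathcal A)=\int_{\mathcal A}\sqrt{\det G}\,d\omega,\qquad
\mu(v)=\frac{v^n\varphi(v)}{(2\pi)^{n/2}},\qquad
M(\mathcal A)=\mathrm{Vol}(\mathcal A)\int_u^\infty\mu(v)\,dv .
$$

As $u\to\infty$, $M(\Omega)$ is equivalent to the right-hand side of (1).

Let $\Pi_\omega$ be the projection onto the span of $\psi(\omega)$ and its first derivatives. Write $x^\perp=x-\Pi_\omega x$, and define

$$
x^*=v\psi(\omega)+x^\perp,\qquad \Gamma_{\mathcal K}(\omega,v)=\Pr\{\max_{\mathcal K}x^*\cdot\psi\le v\}.
$$

Thus $x^*$ is the noise conditioned to have a critical point of height $v$ at $\omega$.

**Proposition 1.** *For $u\ge1$ and every Borel set $\mathcal A\subset\Omega$,*

$$
\Pr\{\max_\Omega\eta>u,\ \text{attained in }\mathcal A\}\le(1+Cu^{-1/4})M(\mathcal A)+\mathcal R,
$$

*where $\mathcal R=Cu^{n-1/4}\Psi(u)\sum_QB_Q^{n+1}$ and $C$ depends only on $n$.*

*Proof.* Call a point *regular* if it is interior to a cell with $B_Q\le u^{1/4}$ and all singular values of $\partial\psi$ there are at least $u^{-1/4}$.

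We first show that the other points contribute at most $\mathcal R$. Lemma 1(b) deals with the faces of the cells, and with the cells where $B_Q>u^{1/4}$. For the degenerate points we use a covering argument in the manner of Yomdin (1983).

Divide a remaining cell into cubes of side $\ell\asymp(uB_Q)^{-1/2}$. Suppose that a cube contains a point with singular values $\sigma_1\ge\dots\ge\sigma_n$, where $\sigma_n<u^{-1/4}$. Cut the cube along the singular directions into boxes with sides $\min(\ell,1/(u\sigma_j))$. Since $B_Q\ell^2\le C/u$, the map $\psi$ is $(C/u)$-Lipschitz on each piece after the box is rescaled to a unit cube. The number of boxes in the cell is at most

$$
C\ell^{-n}(u\ell B_Q)^{n-1}(1+u^{3/4}\ell)\le CB_Q^nu^{n-1/4}.
$$

Lemma 1(b) gives the claimed bound.

At regular points we use the change of variables behind the tube formula (Weyl 1939; compare Azaïs & Wschebor 2008, Theorem 3). The map $(\omega,v,x^\perp)\mapsto v\psi(\omega)+x^\perp$ has Jacobian $|\det(vI-E)|\sqrt{\det G}$, where

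$$
E=G^{-1/2}(x^\perp\cdot\partial^2\psi)\,G^{-1/2}.
$$

The entries of $E$ are centred Gaussian, with standard deviations $O(u^{3/4})$. Hence $\mathbb E|v^{-n}\det(vI-E)-1|\le Cu^{-1/4}$ for $v\ge u$.

Let $\mathcal K\subset\Omega$ be compact and let $\mathcal A\subset\mathcal K$ consist of regular points. Consider the law of $\max_{\mathcal K}\eta$ on the event that the maximum is attained at a critical point in $\mathcal A$. By the area formula, its density at $v\ge u$ is at most

$$
\mu(v)\int_{\mathcal A}\big[\Gamma_{\mathcal K}(\omega,v)+O(u^{-1/4})\big]\,d\mathrm{Vol}(\omega). \tag{5}
$$

Equality holds if $\psi$ is injective on $\mathcal A$. Indeed, a support function is differentiable almost everywhere, so the maximizing vector in $\psi(\mathcal K)$ is almost surely unique.

Take $\mathcal K=\Omega$ and use $\Gamma_\Omega\le1$. ∎

### 3.3 A criterion for asymptotic equality

Consider a sequence of problems with $u\to\infty$. Put

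$$
\mathcal C(\omega)=\{\omega'\in\Omega:\ \|\Pi_\omega\psi(\omega')\|>u^{-3}\}.
$$

**Proposition 2.** *Let $\mathcal G$ be a compact subset of the interiors of the cells, with $M(\mathcal G)=O(1)$. Assume the following, uniformly in $\omega\in\mathcal G$ and $v\in[u,u+1]$.*

- *(A) We have $B_Q\le C$ on the cell of $\omega$, and $G(\omega)\ge cI$. For $\omega'\in\mathcal G$, the distance $\|\psi(\omega)-\psi(\omega')\|$ is at least $c|\omega-\omega'|$ if $\omega'$ is in the same cell, and at least $c$ otherwise.*
- *(B) $\Pr\{\sup_{\mathcal C(\omega)}\eta>u\}\to0$.*
- *(C) $\Pr\{x^*\cdot\psi(\omega')>v\text{ for some }\omega'\in\mathcal C(\omega)\cap\mathcal G\text{ outside the cell of }\omega\}\to0$.*

*Then, for any Borel set $\mathcal H\subset\Omega$, the tail $T(u)=\Pr\{\max_\Omega\eta>u\}$ satisfies*

$$
T(u)\ge(1-o(1))\big(1-e^{-M(\mathcal G)}\big),
$$

$$
T(u)\le(1+o(1))\big[1-e^{-M(\mathcal G)}+M(\Omega\setminus(\mathcal G\cup\mathcal H))\big]+\Pr\{\sup_{\mathcal H}\eta>u\}+\mathcal R .
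$$

*Proof.* With probability tending to one, $|x^*\cdot\psi-x\cdot\psi|\le3u^{-2}$ everywhere outside $\mathcal C(\omega)$. By Lemma 1(a), such a shift of level changes tail probabilities by $o(1)$. Condition (B) therefore gives

$$
\Gamma_\Omega(\omega,v)\le1-T(v)+o(1).
$$

For $\omega'\in\mathcal G$ in the cell of $\omega$, Taylor's formula and (A) give

$$
x^*\cdot\psi(\omega')-v\le\big(-cv+C\max_Q\|x^\perp\cdot\partial^2\psi\|\big)|\omega-\omega'|^2 .
$$

By (4), the bracket is negative with probability tending to one. Together with (C), this yields

$$
\Gamma_{\mathcal G}(\omega,v)\ge1-T_{\mathcal G}(v)-o(1),
$$

where $T_{\mathcal G}$ is the tail of $\max_{\mathcal G}\eta$.

Apply (5) with $\mathcal K=\mathcal A=\mathcal G$. For some $\epsilon\to0$ we obtain

$$
-T_{\mathcal G}'\ge\mathrm{Vol}(\mathcal G)\,\mu\,(1-\epsilon-T_{\mathcal G})\quad\text{on }[u,u+1].
$$

Integration gives the lower bound, since $\int_u^{u+1}\mu\sim\int_u^\infty\mu$.

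Next let $U(v)\le T(v)$ be the probability that $\max_\Omega\eta$ exceeds $v$ and is attained in $\mathcal G$. By (5),

$$
-U'\le\mathrm{Vol}(\mathcal G)\,\mu\,(1+\epsilon-U)\quad\text{on }[u,u+1].
$$

The same inequality holds for $v>u+1$, because there $U=o(1)$. Hence $U(u)\le(1+\epsilon)(1-e^{-M(\mathcal G)})$. Proposition 1 handles maxima attained outside $\mathcal G\cup\mathcal H$. ∎

## 4 Fixed models and broad peaks

Put $\mathcal N=F\min(\nu_{\max},N^2)$. For a fixed model, read $\nu_{\max}$ as $1$ in all estimates.

It suffices to prove the theorems along subsequences, and under the assumption

$$
\mathcal Nz^{(n-1)/2}e^{-z}=O(1). \tag{6}
$$

Indeed, if this quantity diverges, raise $z$ until it equals a large constant. The theorem at that level shows that the original FAP tends to one. So does the claimed equivalent, since its coefficient is at least $c\mathcal N$. Under (6) we have $u^2\asymp L$. We call a contribution to the FAP *negligible* if it is $o(\mathcal Nu^n\Psi(u))$.

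For a fixed model, use cells with sides of order one. For the von Mises model, use layers $V\le\nu\le2V$, divided in $f$ and $\lambda$ into intervals of length of order $V^{-1/2}$. Add a bottom layer $0\le\nu\le C$ with sides of order one. All derivatives below are taken in cell coordinates.

**Lemma 2.** *There is $c_0>0$ such that the following holds with probability tending to one, uniformly for $\nu\le N^{c_0}$. The sample means of $g(\theta_i,\nu)$, of its derivatives up to order three, and of their pairwise products at any two parameter values are within $N^{-1/4}$ of their expectations. Consequently $B_Q\le C$ on these cells.*

*Proof.* These functions and their Lipschitz constants are bounded by $(1+\nu)^C$. Apply Hoeffding's inequality on a net of polynomial size. The derivatives have bounded mean squares. The variance of $g(\theta_i,\nu)$ is at least $\frac12$, because the phase density is at least $\frac12$. The bound on $B_Q$ follows. ∎

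We now prove Theorem 1, and Theorem 2(i) for $\nu_{\max}=N^{o(1)}$. Let $\Omega_\varepsilon$ be the region $f\ge\varepsilon F$, with the further restriction $\nu\ge\varepsilon\nu_{\max}$ for the von Mises model. The rest of the domain has volume $O(\varepsilon\mathcal N)$, and its remainder $\mathcal R$ is negligible. Proposition 1 therefore controls its contribution.

Let $c_k(\nu)$ be the Fourier coefficients of $g$, and put $K=\lceil L^2\nu_{\max}\rceil$. Discarding the harmonics $|k|>K$ changes $g$ and its first derivatives by $O(L^{-2})$ in mean-square norm. The Fourier transforms of $t^j\rho(t)$, for $j\le2$, decay like the reciprocal of the frequency. So, by Lemma 2, the products $\psi(\omega)\cdot\psi(\omega')$ and $\partial\psi(\omega)\cdot\psi(\omega')$ are $O(L^{-2})=o(u^{-3})$ on $\Omega_\varepsilon$ unless

$$
|kf-k'f'|\le K^3\quad\text{for some }1\le k,k'\le K. \tag{7}
$$

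Since $K=N^{o(1)}$, at most one ratio $k/k'$ satisfies (7).

The same calculation at $\omega'=\omega$ gives $G=G_0+o(1)$. In cell coordinates $G_0$ is uniformly positive definite. For bounded $\nu$ this follows from the immersion property and $\sigma_t>0$. For $\nu\to\infty$ the rescaled profile tends to a Gaussian, which has the same property. Thus $A\sim A_0$, and $\mathcal C(\omega)$ meets only $N^{o(1)}$ cells.

Let $\mathcal G$ be $\Omega_\varepsilon$ with a margin of fixed small width removed from each cell. We check the separation in (A).

Suppose that the ratio in (7) is not one. Then, for some $q\ge2$, one of the two profiles contributes only harmonics divisible by $q$. By Cauchy–Schwarz,

$$
|\psi(\omega)\cdot\psi(\omega')|\le\sup_{\nu,\,q\ge2}\Big(\sum_{q\mid k}|c_k(\nu)|^2\Big)^{1/2}+o(1)\le1-c .
$$

For a fixed model, the last inequality follows from compactness, since no profile has period $1/q$. For the von Mises model the sum is at most $\frac12$, because $c_k\propto I_{|k|}(\nu)$ decreases in $|k|$.

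If the ratio is one, then

$$
\|\psi(\omega)-\psi(\omega')\|^2=\int\big\|g(\cdot,\nu)-g(\cdot+(f'-f)t-(\lambda'-\lambda),\nu')\big\|_{L^2}^2\,\rho(t)\,dt+o(1).
$$

Suppose this tends to zero along a sequence. Use injectivity and compactness, after rescaling to the Gaussian limit if $\nu\to\infty$. We find that, in cell units, $\nu'-\nu\to0$ and $(f'-f)t-(\lambda'-\lambda)\to0$ modulo one, in $\rho$-measure. As $\rho$ is a density, $\omega'-\omega\to0$ in cell units. For such nearby points, (A) follows from $G\ge cI$ and $B_Q\le C$.

Condition (B) follows from Lemma 1(b), since $N^{o(1)}u^n\Psi(u)\to0$. In (C), separation gives

$$
x^*\cdot\psi(\omega')\le(1-c)v+x^\perp\cdot\psi(\omega').
$$

By (4), the probability in (C) is at most $N^{o(1)}e^{-cu^2}\to0$.

Apply Proposition 2 on $\Omega_\varepsilon$ with $\mathcal H$ empty. Let the margins and then $\varepsilon$ tend to zero. This completes the proof in these cases.

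## 5 The von Mises periodogram with narrow peaks

After passing to a subsequence, it remains to treat $\nu_{\max}\ge N^c$. By Lemmas 1 and 2, the region $\nu\le N^{c_1}$ is negligible for a small $c_1>0$, and so is its volume. We remove it.

### 5.1 Local description of the templates

Put

$$
\delta=\frac1{2\pi\sqrt\nu},\qquad m=N\delta,\qquad s_i=\frac{\sin\pi\theta_i}{\pi\delta},\qquad h_i=e^{-s_i^2/2}.
$$

The vector $h$ is proportional to $(e^{\nu\cos2\pi\theta_i})_i$. Write $d=\min_i|s_i|$ and $y_i=s_i^2-d^2$.

We work on the *coverage event*: for all $f\in[f_0,F]$, every arc of length $l\ge L^2/N$ contains between $cNl$ and $CNl$ of the phases. Its probability tends to one, by Chernoff's bound on a polynomial net. On this event, $y_i\ge cL^6$ whenever $|\theta_i|>L^3\max(\delta,1/N)$. At most $CL^3\max(m,1)$ phases lie within that distance.

It follows that $h/\|h\|$ has a component $O(N^{-c})$ along the constant vector. Outside an event of probability $e^{-L^2/2}$, centring therefore shifts the threshold by $O(N^{-c})$. By Lemma 1(a), this changes the FAP by a factor $1+o(1)$. From now on we take

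$$
\psi=h/\|h\|,\qquad p_i=\psi_i^2 .
$$

The matrix $G$ is then the covariance, under the weights $p_i$, of the gradient of $\ln h_i$. Define $J(\omega)$ by $d\mathrm{Vol}=J\delta^{-3}\,df\,d\lambda\,d\delta$. Cells are boxes in $(f,\lambda,\ln\delta)$ with sides of orders $\delta,\delta,1$.

**Lemma 3.** *Taking expectations over the timings, we have*

$$
\mathbb EB_Q^r\le C_r\max(1,1/m)^{C_r}\quad\text{for every }r,\qquad
\mathbb E[J;\ \text{coverage}]\le C\min(1,m^3).
$$

*Proof.* The cell derivatives of $\ln h_i$ are $O(1+s_i^2)$. Hence $B_Q^2\le C\max_Q\sum p_i(1+s_i^2)^6$. Let $d_*$ be the $\lceil m\rceil$-th smallest $|s_i|$, with $m$ evaluated at the centre of $Q$. Then $p_i\le e^{d_*^2-s_i^2}/\lceil m\rceil$, so

$$
\sum p_i(1+s_i^2)^6\le(1+2d_*^2)^6+\frac C{\lceil m\rceil}\sum e^{-s_i^2/4}.
$$

On $Q$, each $1+|s_i|$ is comparable to the value of $1+|\theta_i|/\delta$ at the centre. The variables $|\theta_i|/\delta$ are independent, with densities comparable to $\delta$. By binomial tail bounds, both $\min(m,1)\max_Qd_*$ and the maximum of the last term have bounded moments. This proves the first claim, and the second when $m\ge1$.

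Let $m<1$. The number $J$ is the four-dimensional volume spanned by $\psi$ and its products with the three scaled derivatives of $\ln h$. Two of these derivatives are bounded by $|s_i|\le d+\sqrt{y_i}$. The third may be replaced by $y_i$. Since $\psi_i\le e^{-y_i/2}$, the Cauchy–Binet formula gives

$$
J\le C(1+d)^2\sum_{|I|=4}\prod_{i\in I}e^{-y_i/4}.
$$

Condition on the nearest phase $\theta_{(1)}$. We may assume $|\theta_{(1)}|\le\frac14$, as this holds on the coverage event. The other phases are independent with bounded densities, and $y_i\ge c(\theta_i^2-\theta_{(1)}^2)/\delta^2$. Thus $\mathbb Ee^{-y_i/4}\le C\delta/(1+d)$. Each set $I$ contains at least three of these phases, so the conditional expectation of $J$ is at most $Cm^3$. ∎

### 5.2 Peaks much narrower than the phase spacing

**Lemma 4.** *For each fixed $c_2>0$, the region $m\le u^{-c_2}$ contributes $o(FN^2u^3\Psi(u))$ to the FAP.*

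*Proof.* Let $y_{(4)}$ be the fourth smallest $y_i$.

Suppose first that $y_{(4)}>40\ln u$. The entries of $\psi$ other than the three largest then sum to $o(u^{-3})$. Outside an event of probability $\Psi(u)$ we have $\max|x_i|\le Cu$. Hence $\eta\le\|x_I\|+1/u$, where $I$ indexes the three nearest phases.

These three phases are consecutive in cyclic order. As $f$ varies, this order changes by $O(FN^2)$ transpositions, so only $O(FN^2)$ triples occur. Each satisfies $\|x_I\|>u-1/u$ with probability $O(u^2\Psi(u))$. Their total is negligible.

Now suppose that $y_{(4)}\le40\ln u$. Classify the points by dyadic values of $\delta$ and of $\Delta\asymp1+d$. Coverage gives $\Delta\le CL^2/m$. For each class use $O(F\Delta^2/\delta^2)$ boxes with sides $\delta/\Delta,\delta/\Delta,1$.

If a box contains such a point, then at its centre one phase has modulus $O(\delta\Delta)$. Three other phases have moduli within $O(\delta\ln u/\Delta)$ of the first. This has probability at most $CN^4\delta\Delta(\delta\ln u/\Delta)^3$. So the expected number of occupied boxes in the class is at most $CFN^2m^2\ln^3u$. Summing over the classes gives $O(FN^2u^{-c_2})$.

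Throughout an occupied box, $d\le C\Delta$. Also $\sum p_iy_i^2\le C\ln^2u$, because $p_i\le e^{-y_i}$ and only $O(L^3)$ indices have $y_i<cL^6$. Therefore $\psi$ is $C\ln u$-Lipschitz in box coordinates. By Lemma 1(b), the box contributes $O((u\ln u)^3\Psi(u))$. Markov's inequality finishes the proof. ∎

### 5.3 The limiting volume

Let $\delta_{\min}=1/(2\pi\sqrt{\nu_{\max}})$, $\delta_*=\max(\delta_{\min},1/N)$ and $m_*=N\delta_*$. Then $\mathcal N\asymp F\delta_*^{-2}$. Passing to a subsequence, assume that $m_*$ has a limit in $[1,\infty]$, that $z/L\to\beta$, and that $\ln\mathcal N/L\to\gamma$. By (6), $\beta\ge\gamma>0$.

The main region is

$$
\Omega_\varepsilon=\{\varepsilon F\le f\le F,\quad\max(\delta_{\min},\varepsilon\delta_*)\le\delta\le\delta_*/\varepsilon\}.
$$

By Lemma 3, the rest of the domain has expected volume $O(\varepsilon\mathcal N)$ on the coverage event. On its part with $m\ge u^{-c_2}$ we have $\mathbb E\sum B_Q^4\le C\mathcal Nu^{Cc_2}$. For small $c_2$ the remainder $\mathcal R$ is thus negligible. Proposition 1 and Lemma 4 reduce the problem to $\Omega_\varepsilon$, with $\varepsilon\to0$ at the end.

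Let $P_k$ be the sum of the $k$ largest weights $p_i$, and set

$$
D=\max_{k\ge1}(\beta P_k-k).
$$

The maximum is attained at some $k\le\beta+1$. Since $\beta\ge\gamma$ and $\sum p_i=1$,

$$
D\le\beta-\gamma\iff\sum_i(\beta p_i-1)_+\le\beta-\gamma\iff\sum_i\min(\beta p_i,1)\ge\gamma. \tag{8}
$$

**Lemma 5.** *If $m_*$ has a finite limit, then for every real $y$*

$$
\frac{\mathrm{Vol}\{\omega\in\Omega_\varepsilon:D\le y\}}{FN^2}\to(1-\varepsilon)\int\mathbb E_m[J\mathbf 1\{D\le y\}]\frac{dm}{m^3},
$$

*where the integral is over the limiting range of $m$ in $\Omega_\varepsilon$. The limit is continuous in $y$.*

*If $m_*\to\infty$, then $J\to\sigma_t/\sqrt8$ and $D\to-1$ in probability at each point of $\Omega_\varepsilon$, and*

$$
\frac{\mathrm{Vol}(\Omega_\varepsilon)}{2\pi^2}\sim(1-\varepsilon)(1-\varepsilon^2)\,WX(\nu_{\max}).
$$

*Proof.* Suppose that $m_*$ is bounded. At any point of $\Omega_\varepsilon$, the pattern $(s_i,t_i)$ converges to the Poisson process of Section 2, because $\rho$ has bounded variation and $f\to\infty$. The contribution of $|s_i|>R$ to the weighted moments is uniformly small in expectation when $R$ is large. Hence $(J,D)$ converges in law.

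In the limit, $D$ has no atoms. Indeed, given the $k$ nearest points, the sum of $e^{-s_i^2}$ over the remaining points has a continuous distribution.

Now choose two parameter points independently and uniformly. Their phases $\lambda$ are independent and uniform, so an observation lies in both windows $|s|\le R$ with probability $O(\delta_*^2)$. Since $N\delta_*^2\to0$, the two patterns are asymptotically independent. By the moment bounds of Lemma 3, the mean of the normalized volume converges and its variance tends to zero.

If $m_*\to\infty$, Chebyshev's inequality shows that $\max p_i\to0$. It also shows that the weighted moments of $(s_i,t_i)$ tend to those of independent variables with laws $N(0,\frac12)$ and $\rho$. These give $J^2\to\sigma_t^2/8$. Integrating $J\delta^{-3}$ proves the last formula. ∎

The Poisson process almost surely has $J>0$. By Fatou's lemma, $\mathbb E_mJ\le C\min(1,m^3)$, so $\kappa_{\rm R}<\infty$. The event $\beta\max p_i<1$ has positive probability, so $\kappa>0$. In case (ii) we have $\gamma>2$. When $\beta\ge\gamma$, the event $P_1>1-1/\beta$ has positive probability and makes the last sum in (8) smaller than two. Hence $\kappa<\kappa_{\rm R}$.

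### 5.4 Overlaps between templates

From now on $\delta$ and $m$ stand for $\delta_*$ and $m_*$, and constants may depend on $\varepsilon$. Use one frequency grid for all cells of $\Omega_\varepsilon$. Put

$$
w=L^4\delta,\qquad S(\omega)=\{i:|\theta_i|\le w\},
$$

and let $S(Q)$ be this set at the centre of $Q$.

Coverage gives $B_Q\le L^C$ and $|S(Q)|\le L^Cm$. Throughout $Q$, the entries of $\psi$ and $\partial\psi$ are at most $L^Cm^{-1/2}$, and they are below $e^{-L^2}$ outside $S(Q)$. The same statements hold at $\omega$ with $S(\omega)$ in place of $S(Q)$.

Define cycle numbers $j_i$ by $ft_i-\lambda=j_i+\theta_i$. Write $\|y\|_{\mathbb T}$ for the distance from $y$ to the nearest integer. We need two facts.

First, condition on $\theta_i$ lying in a given interval about zero. The probability that $j_i=j$ is $(1+O(1/F))/f$ times a local average of $\rho$. So each value has probability $O(1/F)$. Since $\rho$ has bounded variation, a set containing no two consecutive integers has probability at most $\frac12+O(1/F)$. The constants do not depend on the interval.

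Second, for another parameter point $\omega'$ and $\alpha=f'/f$, we have

$$
\|\alpha(j_i-j_1)\|_{\mathbb T}\le\alpha|\theta_i-\theta_1|+|\theta_i'-\theta_1'|. \tag{9}
$$

**Lemma 6.** *Let $H\ge1$, $0<e<\frac12$, and $Z(\alpha)=\#\{1\le j\le H:\|j\alpha\|_{\mathbb T}\le e\}$. If $Z>8He$, then all these $j$ are multiples of an integer $q\le H/Z$ with $\|q\alpha\|_{\mathbb T}\le e/Z$.*

*Consequently, for $8e<\zeta\le1$, a $\Delta$-separated subset of $[0,C_0]$ contains at most $C\zeta^{-2}(1+e/(H\Delta))$ points with $Z\ge\zeta H$. Here $C$ depends only on $C_0$.*

*Proof.* The unimodular lattice $\{(j,j\alpha-l):j,l\in\mathbb Z\}$ has $2Z+1$ points in $[-H,H]\times[-e,e]$. If they are not collinear, Pick's theorem gives $Z-\frac12\le4He$, so $Z\le8He$. Otherwise they are the first $Z$ positive and negative multiples of one vector, together with zero. This proves the first claim.

For the second, $\alpha$ must lie within $e/(q\zeta H)$ of a fraction with denominator $q\le1/\zeta$. Sum over these fractions. ∎

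Let $\operatorname{dist}$ be the distance on $\Omega_\varepsilon$ in the coordinates $(f/\delta,\lambda/\delta,\ln\nu)$, with $\lambda$ taken modulo one. For a given $\omega$, put $k(Q)=|S(\omega)\cap S(Q)|$.

**Lemma 7.** *Choose $\omega$ uniformly in $\Omega_\varepsilon$, independently of the timings, and fix $\varepsilon'>0$ and $C_1>0$. There are constants $c,c',C,K_0$, with $K_0>\gamma$, for which the following hold with probability at least $1-\varepsilon'$ when $N$ is large.*

1. *The point $\omega$ is at distance at least $c$ from the boundary of its cell. Moreover $B_Q\le C$ on this cell, $G(\omega)\ge cI$, and $cm\le\|h(\omega)\|^2\le Cm$.*
2. *Every $\omega'\in\Omega_\varepsilon$ with $f'\le f$ and $\|h(\omega')\|^2\ge cm$ satisfies $\|\psi(\omega)-\psi(\omega')\|\ge c'\min(1,\operatorname{dist}(\omega,\omega'))$.*
3. *At most $N^{o(1)}$ cells have $k(Q)\ge\max(K_0,mL^{-C_1})$. If $m\le K_0L^{C_1}$, then for each $1\le k\le K_0$ at most $N^{o(1)}(N^{\gamma-k}+1)$ cells have $k(Q)\ge k$.*

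*Proof.* Statement 1 follows from Lemma 3 and the convergence in the proof of Lemma 5. Put $H=2F$.

*Statement 3.* Count the ordered $k$-tuples of distinct indices in $S(\omega)\cap S(Q)$, summed over all cells $Q$. The expected number of $k$-tuples in $S(\omega)$ is $N^{o(1)}m^k$.

Fix one tuple, labelled $1,\dots,k$. By (9), it can lie in $S(Q)$ only if the frequency ratio $\alpha$ of the centre of $Q$ satisfies $\|\alpha(j_i-j_1)\|_{\mathbb T}\le Cw$ for all $i\le k$. Take $e=Cw$ in Lemma 6. The probability of this event is at most $(C(Z(\alpha)+1)/H)^{k-1}$. Each such $\alpha$ accounts for at most $N^{o(1)}$ cells containing the tuple.

The ratios $\alpha$ are $(c\delta/F)$-separated. For $k\ge2$, Lemma 6 therefore gives

$$
\sum_\alpha\Big(\frac{Z(\alpha)}H\Big)^{k-1}\le N^{o(1)}\Big(F\delta^{k-2}+\sum_{\text{dyadic }\zeta\in[1/H,1]}\zeta^{k-3}\Big)\le N^{o(1)}(\mathcal N\delta^k+1).
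$$

For $k=2$, the last step uses $F\asymp\mathcal N\delta^2$. So the expected total count is at most

$$
N^{o(1)}m^k\big(\mathcal N\delta^k+1+F^{2-k}/\delta\big). \tag{10}
$$

This bound also holds, directly, for $k=1$. The last term comes from $j_i=j_1$, and it can be omitted if we count only tuples with distinct cycle numbers.

Choose $K_0>\gamma$ so large that the bracket in (10) is bounded for $k=K_0$. This is possible because $\delta\le N^{-c}$ and $F\ge N^a$. A cell with $k(Q)\ge\max(K_0,mL^{-C_1})$ contains at least $N^{-o(1)}m^{K_0}$ tuples. Markov's inequality gives the first assertion.

If $m\le K_0L^{C_1}$, then $\delta=N^{-1+o(1)}$. All cycle numbers in $S(\omega)$ are then distinct with probability $1-N^{o(1)}/F$. The second assertion follows from (10) without its last term.

*Statement 2.* By statement 1, the bound holds when $\operatorname{dist}(\omega,\omega')\le c_3$, for a small $c_3$. We must exclude a point $\omega'$ farther away with $\|\psi(\omega)-\psi(\omega')\|\le c_5$. We shall choose, in order, a large integer $K_1\ge6$, a large $R$, a small $c_4$ and a small $c_5$.

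Let $I=\{i:|\theta_i|\le R\delta\}$. For large $R$ we have $|I|\ge\max(K_1,m)$ with probability as close to one as we wish. By statement 1, $\psi_i\ge c_Rm^{-1/2}$ on $I$.

Suppose that such an $\omega'$ exists, and write $\psi'=\psi(\omega')$. At most $C_Rmc_5^2/c_4^2$ indices in $I$ have $|\psi_i'/\psi_i-1|>c_4$. For small $c_5$ this number is below $|I|/(2K_1)$. A random $K_1$-tuple from $I$ then avoids these indices with probability at least $\frac12$. Since $\|h(\omega')\|^2\ge cm$, such a tuple satisfies

$$
|\theta_i'|\le R'\delta,\qquad|s_i'^2-s_i^2-\mathrm{const}|\le4c_4\qquad(i\le K_1), \tag{11}
$$

where $R'$ does not depend on $c_4$.

The timings of the tuple are independent, each with the law $\rho$ conditioned on $|\theta|\le R\delta$. It thus suffices to show that such a tuple is unlikely to admit *any* $\omega'$ satisfying (11), with $f'\le f$ and $\operatorname{dist}(\omega,\omega')>c_3$.

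Put $e=4(R+R')\delta$, and round $\alpha=f'/f$ to a grid of step $e/(2H)$. By (9), the rounded value $\alpha_0$ satisfies $\|\alpha_0(j_i-j_1)\|_{\mathbb T}\le e$ for all $i\le K_1$. Write $\zeta=Z(\alpha_0)/H$. For a given $\alpha_0$, this event has probability at most $(C\zeta+C/H)^{K_1-1}$. This $C$, like the constant in Lemma 6, is independent of $R$, $R'$ and $K_1$. Fix a small $\zeta_0>0$, and distinguish three kinds of grid points.

- Those with $\zeta\le8e$ have total probability at most $(CH/e)(Ce+C/H)^{K_1-1}$. For large $K_1$ this tends to zero.
- Those with $8e<\zeta\le\zeta_0$ have total probability at most $C\sum\zeta^{-2}(C\zeta)^{K_1-1}$, summed over dyadic $\zeta\le\zeta_0$. This is $O(2^{-K_1})$.
- Those with $\zeta>\zeta_0$ are boundedly many. If the integer $q$ of Lemma 6 is at least two, the $j_i$ lie in one residue class modulo $q$. This has probability at most $(2/3)^{K_1-1}$.

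For large $K_1$, all these probabilities are small. There remains the case $\zeta>\zeta_0$, $q=1$, in which $\|\alpha_0\|_{\mathbb T}\le Ce/H$. Since $\varepsilon\le\alpha\le1$, we get $|f-f'|=O(\delta)$. By (11), also $\|\lambda-\lambda'\|_{\mathbb T}=O(\delta)$. Consequently

$$
s_i'=\exp(a_0)(s_i+a_1t_i+a_2)+o(1),
$$

where $(a_0,a_1,a_2)$ is bounded, and bounded away from zero, independently of $c_4$.

The quadratic polynomial $\exp(2a_0)(s+a_1t+a_2)^2-s^2-\mathrm{const}$ in $(s,t)$ thus has a coefficient vector bounded away from zero. By (11), its values at six points $(s_i,t_i)$ are $O(c_4)+o(1)$. These points converge in law to six independent points with a density, which almost surely lie on no conic. So the probability of (11) is arbitrarily small when $c_4$ is small. ∎

### 5.5 Completion of the proof of Theorem 2

Fix a small $\varepsilon'>0$. Let $\mathcal G$ consist of the points of $\Omega_\varepsilon$ that satisfy statements 1–3 of Lemma 7 and have $D\le\beta-\gamma-\varepsilon'$. Replace it by a compact subset, losing volume $o(\mathcal N)$. Put

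$$
\mathcal H=\{\omega\in\Omega_\varepsilon:D\ge\beta-\gamma+\varepsilon'\}.
$$

By Cauchy–Schwarz and Lemma 3, the points violating statements 1–3 have expected volume $O(\sqrt{\varepsilon'}\,\mathcal N)$. So, by Lemma 5, the volume of $\Omega_\varepsilon\setminus(\mathcal G\cup\mathcal H)$ is an arbitrarily small fraction of $\mathcal N$ when $\varepsilon'$ is small, with probability arbitrarily close to one.

*Conditions (A) and (B).* Condition (A) follows from statements 1 and 2, the latter applied at whichever point has the larger frequency.

For $\omega\in\mathcal G$ and $\omega'\in Q$, the bounds on the entries give

$$
\|\Pi_\omega\psi(\omega')\|\le L^Ck(Q)/m+e^{-L}.
$$

With $C_1$ chosen large, $\mathcal C(\omega)$ therefore meets only cells with $k(Q)\ge\max(1,mL^{-C_1})$. By statement 3, these cells fall into two groups:

- a group of $N^{o(1)}$ cells;
- when $m\le K_0L^{C_1}$, at most $N^{\gamma-k+o(1)}$ cells with $k(Q)=k$, for each $1\le k\le\gamma$.

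Each cell has exceedance probability at most $N^{-\beta+o(1)}$, by Lemma 1(b). Since $\beta\ge\gamma>0$, condition (B) follows.

*Condition (C).* For the first group, separation and (4) give the bound $N^{o(1)}e^{-cu^2}\to0$, as in Section 4.

For the second group, restrict to the event

$$
\max_i|x_i|\le L,\qquad\|\Pi_\omega x\|\le\sqrt u,\qquad\max_{i\in S(\omega)}|x_i|\le\sqrt u .
$$

Its probability tends to one, since $|S(\omega)|\le L^C$. On this event we may replace each cell by a net of $N^{o(1)}$ points, at the cost of lowering the threshold by one.

Take a net point $\omega'\in Q$, and put $I=S(\omega)\cap S(Q)$, so that $|I|=k$. Then

$$
\|x_I^*\|\le u\sqrt{P_k}+O(\sqrt u),
$$

where $P_k$ is evaluated at $\omega$. Outside $S(\omega)$, the entries of $x^*$ and $x$ agree up to $e^{-L}$. Let $\xi$ be the standardized projection of $x$ on the part of $\psi(\omega')$ supported in $S(Q)\setminus S(\omega)$. By Cauchy–Schwarz, an exceedance at $\omega'$ requires

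$$
\|x_I^*\|^2+\xi^2\ge(u-2)^2 .
$$

This has probability at most $N^{-\beta(1-P_k)+o(1)}$. The total over the second group is at most

$$
\sum_{1\le k\le\gamma}N^{\gamma-\beta+\beta P_k-k+o(1)}\le N^{-\varepsilon'+o(1)},
$$

by the definition of $\mathcal G$. This proves (C).

*The set $\mathcal H$ is negligible.* The argument parallels the threshold for a subgraph of a random graph, which is governed by its least likely part (Bollobás 1981).

Let $\mathcal E$ be the event that every set $I$ of $k\le\beta+1$ indices satisfies

$$
\|x_I\|^2\le2L\,(k+\beta-\gamma+\varepsilon'/2).
$$

A union bound gives $\Pr(\mathcal E^c)\le N^{\gamma-\beta-\varepsilon'/2+o(1)}$.

Apply (4) to $\partial\psi$. Outside an event of probability $e^{-cL^2}$, we may replace $\mathcal H$ by a net of $N^{\gamma+o(1)}$ of its points, again lowering the threshold by one.

At a net point, choose $k\le\beta+1$ with $\beta P_k-k\ge\beta-\gamma+\varepsilon'$. Let $I$ index the $k$ largest weights. Let $\xi=(\xi_1,\xi_2)$ be the standardized projections of $x$ on the parts of $\psi$ inside and outside $I$. Then $\eta=\xi\cdot\mathbf e$, where $\mathbf e=(\sqrt{P_k},\sqrt{1-P_k})$.

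On $\mathcal E$ we have $\xi_1\le\|x_I\|\le u(\sqrt{P_k}-c)$, so $\|\xi-u\mathbf e\|\ge cu$. If also $\eta\ge u-1$, then

$$
\|\xi\|^2=\|\xi-u\mathbf e\|^2+2u\eta-u^2\ge(1+c^2)u^2-2u .
$$

This has probability at most $N^{-\beta(1+c^2)+o(1)}$. Summing over the net, we obtain

$$
\Pr\{\sup_{\mathcal H}\eta>u\}\le N^{\gamma-\beta-c}.
$$

This is negligible, because $\mathcal Nu^3\Psi(u)=N^{\gamma-\beta+o(1)}$.

*The limit.* Apply Proposition 2 on $\Omega_\varepsilon$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. Lemma 5 and (8) give the formula in (i) when $m_*\to\infty$, and formula (3) otherwise.

It remains to identify the coefficient $A$, which refers to the centred templates. On $\Omega_\varepsilon$, the components of $\psi$ and $\partial\psi$ along the constant vector are $O(N^{-c})$, so centring changes $G$ by $o(1)$. Elsewhere the centring map has differential of norm $1+o(1)$, so the remaining volume stays $O(\varepsilon\mathcal N)$ in probability. Lemma 5 now gives both statements about $A$. ∎

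## 6 Unknown noise level

Suppose that the common variance of the errors is unknown. B13 then replaces $\eta^2/2$ by

$$
-\frac{N'}2\ln\Big(1-\frac{\eta^2}{\chi^2}\Big),
$$

where $\chi^2$ is the sum of squared deviations from the sample mean and $N'=N-O(1)$. This statistic is scale invariant, so we may assume unit variance.

Outside an event of probability $e^{-cN^{1/3}}$, we have $\chi^2=N(1+O(N^{-1/3}))$. The threshold $z$ then corresponds to a threshold $u(1+O(N^{-1/3}))$ for $\eta$. By Lemma 1(a), this changes the FAP by a factor $1+o(1)$. The exceptional probability is negligible, since $\mathrm{FAP}\ge\Psi(u)\ge N^{-b-1}$. Theorems 1 and 2 therefore hold unchanged for this periodogram.

## 7 Conclusions

We have replaced the approximate bound (1) by an asymptotic equality for growing searches. It covers false alarm probabilities from order one down to any fixed negative power of $N$.

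For the von Mises periodogram the result holds for every $\nu_{\max}\ge1$. The closed formula of B13 gives the correct coefficient while the narrowest peak covers many observations. Once it covers only a few, the coefficient stops growing with $\nu_{\max}$ and is of order $FN^2$. Even the exact Rice coefficient is then too large, and it must be replaced by (2).

Theorems 1 and 2 assume independent timings, white Gaussian errors of equal variance and a fixed sign of the amplitude. They exclude the band $f<f_0$, and they give no rate of convergence. Propositions 1 and 2 hold for arbitrary timings and may serve for other sampling schemes.

## References

Adler R. J., Taylor J. E., 2007, *Random Fields and Geometry*. Springer, New York

Azaïs J.-M., Delmas C., 2002, Extremes, 5, 181

Azaïs J.-M., Pham V.-H., 2014, ALEA, 11, 161 (arXiv:1302.1017)

Azaïs J.-M., Wschebor M., 2008, Stoch. Process. Appl., 118, 1190 (arXiv:math/0607041)

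Baluev R. V., 2008, MNRAS, 385, 1279

Baluev R. V., 2013, MNRAS, 431, 1167 (arXiv:1302.1068; B13)

Baluev R. V., 2015, MNRAS, 446, 1478 (arXiv:1409.6115)

Bollobás B., 1981, Math. Proc. Cambridge Philos. Soc., 90, 197

Chernozhukov V., Chetverikov D., Kato K., 2015, Probab. Theory Relat. Fields, 162, 47

Davis R. A., Mikosch T., 1999, Ann. Probab., 27, 522

Kabluchko Z., 2011, Stoch. Process. Appl., 121, 515 (arXiv:1007.0312)

Kovács G., Zucker S., Mazeh T., 2002, A&A, 391, 369

Lomb N. R., 1976, Ap&SS, 39, 447

Scargle J. D., 1982, ApJ, 263, 835

Sharpnack J., Arias-Castro E., 2016, Electron. J. Stat., 10, 2641 (arXiv:1409.7127)

Siegmund D., Venkatraman E. S., 1995, Ann. Stat., 23, 255

Siegmund D., Worsley K. J., 1995, Ann. Stat., 23, 608

Süveges M., 2014, MNRAS, 440, 2099 (arXiv:1212.0645)

Taylor J., Takemura A., Adler R. J., 2005, Ann. Probab., 33, 1362

Weyl H., 1939, Amer. J. Math., 61, 461

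Yomdin Y., 1983, Math. Ann., 264, 495
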